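\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}

\title{\LARGE \bf
State Estimation of the Two-Phase Stefan Problem\\ in Any Dimension from the Interface Alone
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies whether the motion of a liquid-solid interface reveals the temperature on both of its sides. The plant is the two-phase Stefan problem in any dimension, with known constant material parameters in each phase, and the only sensor reports the exact location of the phases. We design an observer for the temperature and for finitely many unknown steady boundary fluxes. It applies to weak solutions, with no smallness assumption and no regularity of the interface. If the interface moves persistently, the error decays in the $L^2$-norm at any prescribed exponential rate. In general, the rate is limited only when the interface lingers on the nodal set of an eigenfunction or of a steady error profile. At nondegenerate equilibria no estimator can exceed this limit. We also prove a finite-time uniqueness result for smooth nondegenerate interfaces that stay away from the wall. Watching the interface during an arbitrarily short interval around one known step of the heat input, of one sign, determines the temperature in both phases and an arbitrary smooth steady background flux.
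\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
Sea ice, cast metal and growing crystals all contain a front that separates a liquid from a solid. The front can often be imaged, while the temperature inside the phases is hard to measure, even in laboratory ice-water systems \cite{Wang26}. The standard model for these processes is the Stefan problem \cite{Visintin}, in which heat diffuses in each phase and the front is driven by the imbalance of the heat fluxes that reach it. One would therefore like to use the front as a thermometer.

Koga, Diagne, and Krstic \cite{KDK16,KDK19} achieved this for one phase in one dimension. Their backstepping observer recovers the temperature from the interface at a rate chosen by the designer. In the same setting, \cite{Ghanmi21} studied the recovery of the initial temperature. Later observers, including one for sea ice \cite{KK20ice}, are surveyed in \cite{KK21}. For two phases in one dimension, \cite{KK20two} gives a full-state feedback law and \cite{Ecklebe19} gives output feedback designs for crystal growth. We know of no earlier result on whether the interface determines the temperature of a two-phase system. The closest work concerns the heat equation observed on a thin set. A fixed point sensor misses the eigenfunctions that vanish there \cite{Dolecki}, and motion of the sensor can remove this defect \cite{Khapalov,CZ}. In those papers the diffusivity does not depend on the path of the sensor. Here it jumps across the moving sensor, which may be irregular and may change topology.

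In this paper, three results are proved for the two-phase problem in any dimension, with constant parameters in each phase and exact measurement of the phases. First, for weak solutions, an observer estimates the temperature and finitely many unknown steady fluxes at every exponential rate below a spectral threshold. The threshold is infinite if the interface moves persistently. Second, the threshold is optimal at nondegenerate equilibria, and two different solutions with the same input can share their phases for all time only if the interface comes to rest asymptotically. Third, for smooth nondegenerate interior interfaces, a single one-signed step of the heat input makes the temperature and the whole steady background flux identifiable in arbitrarily short time.

The first two results rest on one observation. An error that the interface cannot see vanishes exactly where the diffusivity jumps. As a consequence, the logarithmic convexity method \cite{AN,BT} applies to it with no error term, however the interface moves. The observer is a discounted minimum energy estimator in the sense of \cite{Mortensen,Krener}, and the contribution is its convergence proof. For the third result, we borrow from \cite{CZ} the use of analyticity in time to extend an observation beyond the set where it is made.

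The rest of the paper proceeds as follows. Section \ref{model} sets up the model, and Section \ref{review} recalls the one-phase result. Section \ref{main} gives the observer and the main theorems. Section \ref{invisible} analyzes invisible errors, Section \ref{stability} proves the convergence of the observer, and Section \ref{step} proves the finite-time result. Explicit examples are in Section \ref{examples}, and open questions are in Section \ref{conclusion}.

\section{Description of the Physical Process}\label{model}
A pure material fills a bounded connected Lipschitz domain $\Omega\subset\R^n$, $n\geq1$. The liquid and the solid have conductivities $k_l,k_s$ and diffusivities $\alpha_l,\alpha_s$. The melting temperature is $T_m$ and the latent heat per unit volume is $\gamma>0$. We replace the temperature $T$ by $u=k_l(T-T_m)$ where $T\geq T_m$ and by $u=k_s(T-T_m)$ where $T<T_m$. We denote the liquid fraction by $\chi(x,t)$ and put
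\begin{align*}
c_l=1/\alpha_l,\qquad c_s=1/\alpha_s,\qquad c=c(\chi)=c_l\chi+c_s(1-\chi).
\end{align*}

Let $H=L^2(\Omega)$ with norm $\|\cdot\|$, let $V=H^1(\Omega)$, and define $A:V\to V'$ by $\langle Au,\psi\rangle=\int\nabla u\cdot\nabla\psi$. Integrals without a domain are over $\Omega$. A boundary flux $q$ is identified with the functional $\psi\mapsto\int_{\partial\Omega}q\psi$. The process is described by:
\begin{itemize}
\item the energy balance
\begin{align}\label{plant}
\partial_t(cu+\gamma\chi)+Au=q_c(t)+\theta+d(t),
\end{align}
\item the phase relation
\begin{align}\label{phase}
0\leq\chi\leq1,\qquad \chi=1\ \text{ on }\{u>0\},\qquad \chi=0\ \text{ on }\{u<0\}.
\end{align}
\end{itemize}
Here $q_c$ is the known heat input and $d$ is an unknown disturbance, both in $L^2_\loc([0,\infty);V')$. The term $\theta$ is an unknown steady flux, such as a heat loss through the wall. It belongs to a known finite-dimensional subspace $\Theta\subset L^\infty(\partial\Omega)$, possibly $\{0\}$, and we write $|\theta|=\|\theta\|_{V'}$.

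Where the interface is smooth and heat enters only through $\partial\Omega$, these relations have their classical meaning. The equation $c_iu_t=\Delta u$ holds in phase $i\in\{l,s\}$, $u=0$ on the interface, and the liquid advances with normal speed $(|\nabla u_l|-|\nabla u_s|)/\gamma$.

A \emph{weak solution} is a pair $(u,\chi)$ satisfying \eqref{plant}--\eqref{phase} with $u\in H^1(\Omega\times I)$ for every bounded time interval $I$ on which it is defined.
\begin{remark}
If $u(0)\in V$ and the right side of \eqref{plant} is piecewise $C^1$ in time, there is a unique global weak solution for each compatible $\chi(0)$. Moreover, a larger boundary flux produces a larger temperature \cite{Damlamian,Visintin}. Weak solutions allow mushy regions, changes of topology, and contact of the interface with $\partial\Omega$.
\end{remark}

For $f\in V'$ with $\langle f,1\rangle=0$, we let $Gf$ be the mean-zero solution of $AGf=f$. On such functionals we use the inner product $(f,g)_*=\langle f,Gg\rangle$ and its norm $\|\cdot\|_*$. Note that $\|Av\|_*=\|\nabla v\|$.

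\section{Estimation in the One-Phase Case}\label{review}
In \cite{KDK16}, the liquid occupies an interval $(0,s(t))$ and the solid stays at $T_m$. The measurement of $s$ then provides both $u(s(t),t)=0$ and $u_x(s(t),t)=-\gamma\dot s(t)$. The observer of \cite[Theorem 2]{KDK16} injects the flux error into a copy of the plant. As long as the heat input is positive and $s$ stays below the setpoint, its error decays in $H^1$ at a rate that can be made arbitrarily large.

With two phases, the interface speed gives only the difference of two fluxes, so neither phase has complete Cauchy data. If two solutions have the same input and the same phases, their difference $v$ satisfies
\begin{align}\label{formal}
\partial_t(cv)+Av=0,\qquad v=0\ \text{ on the interface}.
\end{align}
This system can have nonzero solutions, even when the interface moves (Section \ref{examples}). Our task is to understand them.

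\section{Estimation Problem Statement and Main Results}\label{main}
\subsection{Problem Statement}
We wish to estimate $u(\cdot,t)$ and $\theta$ from $\chi$ and $q_c$ on $[0,t]$. The input is arbitrary and may come from a feedback law. The obstruction is formed by the solutions of \eqref{formal} with a stationary interface, once an error in $\theta$ is allowed for.
\begin{defn}\label{hidden}
A \emph{hidden mode} of a measurable set $D\subset\Omega$, with exponent $\mu\geq0$, is a function $\phi\in V\setminus\{0\}$ such that
\begin{align}\label{mode}
\one_D\phi\in V,\qquad A\phi=\mu\,c(\one_D)\phi+\vartheta,\qquad \mu\vartheta=0
\end{align}
for some $\vartheta\in\Theta$. Let $\Lambda(D)$ be the infimum of these exponents. We say that $\chi$ \emph{dwells} at $D$ if there are times $t_j\to\infty$ with
\begin{align}\label{dwell}
\chi(\cdot,t_j+\cdot)\to\one_D\quad\text{in }L^1(\Omega\times(-R,R))\ \text{ for every }R>0.
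\end{align}
The \emph{threshold} $\Lambda^*$ is the infimum of $\Lambda(D)$ over the sets at which $\chi$ dwells. An empty infimum is $+\infty$.
\end{defn}

For a smooth interface, the first condition in \eqref{mode} says that $\phi$ vanishes on it. We say that the interface \emph{moves persistently} if there are $\tau_*,\delta_*>0$ such that
\begin{align}\label{PE}
\int_t^{t+\tau_*}\!\!\int_t^{t+\tau_*}\|\chi(t')-\chi(t'')\|_{L^1(\Omega)}\,dt'dt''\geq\delta_*\quad\text{for all }t\geq0.
\end{align}
This is a condition on the measured signal. It holds for every nonconstant periodic motion, however small. It rules out dwelling, and so it implies $\Lambda^*=\infty$.

\subsection{Observer Design}
For a function $v(x,t)$, put
\begin{align*}
v_l=\chi v,\qquad v_s=(1-\chi)v,\qquad Pv=\partial_t(cv)+Av.
\end{align*}
For $I=[a,b]$, the fields that vanish on the measured interface form the linear space
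\begin{align*}
\X_0(I)=\{v:\ v_l,v_s\in H^1(\Omega\times I),\ \ \chi(1-\chi)v=0\}.
\end{align*}
Let $\X(I)$ be its completion for the squared norm $\|v(a)\|^2+\int_I\|Pv\|_{V'}^2dt$. Lemma \ref{energy} below shows that $\X(I)\subset C(I;H)$. The true temperature lies in $\X_0(I)$, because $u_l=\max(u,0)$ and $u_s=\min(u,0)$. It satisfies
\begin{align}\label{linear}
Pu=Y+\theta+d,\qquad Y:=q_c-\gamma\,\partial_t\chi\in L^2(I;V').
\end{align}
Both $P$ and $Y$ are known. As in \cite{KDK16}, the time derivative of the measurement is used.

Choose a rate $\lambda>0$ and initial guesses $\hat u_0\in H$ and $\hat\theta_0\in\Theta$. At time $t>0$, minimize
\begin{align}\label{cost}
J_t(w,\vartheta)=\|w(0)-\hat u_0\|^2+|\vartheta-\hat\theta_0|^2+\int_0^te^{2\lambda\tau}\|Pw-Y-\vartheta\|_{V'}^2\,d\tau
\end{align}
over $\X([0,t])\times\Theta$. This linear least squares problem is coercive, so it has a unique minimizer $(w,\vartheta)$. The estimates are
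\begin{align}\label{observer}
\hat u(t)=w(t),\qquad \hat\theta(t)=\vartheta.
\end{align}
The only design parameter is $\lambda$.

\begin{thm}\label{thm:observer}
Consider a weak solution of \eqref{plant}--\eqref{phase} on $[0,\infty)$ and the observer \eqref{cost}--\eqref{observer} with $0<\lambda<\Lambda^*$. There is a constant $C$ such that, for all initial guesses and all $t>0$,
\begin{align}\label{iss}
\|u(t)-\hat u(t)\|^2+|\theta-\hat\theta(t)|^2\leq{}& Ce^{-2\lambda t}\left(\|u(0)-\hat u_0\|^2+|\theta-\hat\theta_0|^2\right)\nonumber\\
&+C\int_0^te^{-2\lambda(t-\tau)}\|d(\tau)\|_{V'}^2\,d\tau.
\end{align}
If the interface moves persistently, then \eqref{iss} holds for every $\lambda>0$, with $C$ depending only on $\Omega,c_l,c_s,\Theta,\lambda,\tau_*,\delta_*$.
\end{thm}

When the solid is known to stay at the melting temperature, no motion is needed.
\begin{cor}\label{cor:one}
Suppose that $u\geq0$ and that the solid volume $\int(1-\chi)$ stays above a positive constant. If \eqref{cost} is minimized subject to $w_s=0$, then \eqref{iss} holds for every $\lambda>0$.
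\end{cor}

\subsection{Optimality of the Threshold}
By a \emph{nondegenerate equilibrium} we mean a harmonic function $u_*\in V\cap C(\overline\Omega)$ such that $u_*\neq0$ on $\partial\Omega$ and $\nabla u_*\neq0$ on $\{u_*=0\}$. It is a stationary solution for the input $q_c=Au_*$.

\begin{thm}\label{thm:sharp}
(i) Let $u_*$ be a nondegenerate equilibrium, $D=\{u_*>0\}$ and $\lambda>\Lambda(D)$. No estimator that uses only $\chi$ and $q_c$ has temperature error $O(e^{-\lambda t})$ for all weak solutions with $\chi=\one_D$, $q_c=Au_*$ and $d=0$.

(ii) Suppose that two different weak solutions on $[0,\infty)$ have the same right side in \eqref{plant} and the same $\chi$. Then there is $\mu\geq0$ with the following property. Every sequence $t_j\to\infty$ has a subsequence along which \eqref{dwell} holds, for a set $D$ that has a hidden mode with exponent $\mu$ and $\vartheta=0$.
\end{thm}

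\subsection{Observability in Finite Time}
A weak solution is \emph{regular} on $[t_1,t_2]$ if the following conditions hold:
\begin{itemize}
\item $u$ is continuous on $\overline\Omega\times[t_1,t_2]$;
\item its zero sets $\Gamma(t)$ form a $C^\infty$ family of nonempty closed hypersurfaces contained in $\Omega$, across which $u$ changes sign;
\item near $\Gamma$, the function $u$ is $C^\infty$ up to $\Gamma$ from each side, with nonzero gradient.
\end{itemize}
For $n=1$, a closed hypersurface is a finite set.

\begin{thm}\label{thm:step}
Let $\partial\Omega$ be $C^\infty$, let $t_1<t_0<t_2$, and let $q_1,q_2,g\in C^\infty(\partial\Omega)$, where $g\not\equiv0$ and either $g\geq0$ or $g\leq0$. For $k=1,2$, let $u_k$ be a regular solution on $[t_1,t_2]$ for which the right side of \eqref{plant} is
\begin{align*}
q_k+g\,\one_{\{t>t_0\}}.
\end{align*}
If the two solutions have the same $\chi$ on $(t_1,t_2)$, then $q_1=q_2$ and $u_1=u_2$ on $[t_1,t_2]$.
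\end{thm}

The interval and the step may be arbitrarily small, and the unknown fluxes $q_k$ are not confined to a finite-dimensional space. Without the step the conclusion is false, as the proof of Theorem \ref{thm:sharp}(i) shows.

Theorems \ref{thm:observer} and \ref{thm:sharp} are proved in Section \ref{stability}, and Theorem \ref{thm:step} in Section \ref{step}.

\section{Structure of Invisible Errors}\label{invisible}
In this section, $\chi$ is any measurable function with values in $[0,1]$.

\subsection{Energy Identities}
For $v\in\X(I)$ and $\vartheta\in\Theta$, we use the notation
\begin{align}\label{notation}
f=Pv-\vartheta,\qquad z=c_lv_l+c_sv_s,\qquad E=c_l\|v_l\|^2+c_s\|v_s\|^2,\qquad N^2=E+|\vartheta|^2.
\end{align}
Since $v_lv_s=0$, the energy $E$ equals $\int zv$ and is comparable to $\|v\|^2$ and to $\|z\|^2$.

\begin{lem}\label{energy}
The elements of $\X(I)$ are functions with $v_l,v_s\in C(I;H)\cap L^2(I;V)$ and $(1-\chi)v_l=\chi v_s=0$. For $i\in\{l,s\}$ and $\eta\in C^1(\overline\Omega)$,
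\begin{align}\label{local}
\frac{c_i}{2}\frac{d}{dt}\int v_i^2\eta+\int\nabla v_i\cdot\nabla(v_i\eta)=\langle Pv,v_i\eta\rangle.
\end{align}
Moreover, with $\omega=\max\{1,1/c_l,1/c_s\}$,
\begin{align}\label{gronwall}
\frac{d}{dt}N^2+\|v\|_V^2\leq2\omega N^2+2\|f\|_{V'}^2.
\end{align}
\end{lem}
\begin{proof}
Let $v\in\X_0(I)$. The derivatives of a Sobolev function vanish almost everywhere on its zero set. Since $v_lv_s=0$, any product of $v_l$ or one of its first derivatives with $v_s$ or one of its first derivatives is zero. Testing $Pv=z_t+Av$ with $v_i\eta$ therefore gives \eqref{local}. For the same reason, $\|v\|_V^2=\|v_l\|_V^2+\|v_s\|_V^2$. Summing \eqref{local} over $i$ with $\eta=1$ gives
\begin{align}\label{global}
\tfrac12\dot E+\|\nabla v\|^2=\langle Pv,v\rangle,
\end{align}
and \eqref{gronwall} follows from Young's inequality.

By \eqref{gronwall} with $\vartheta=0$, both components of a Cauchy sequence in $\X_0(I)$ converge in $C(I;H)\cap L^2(I;V)$. The limit function determines the limits of $v(a)$ and $Pv$, so the completion is a space of functions. All the stated relations pass to the limit.
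\end{proof}

\subsection{Logarithmic Convexity}
Identity \eqref{global} contains no derivative of $c$. This is what makes the next lemma applicable.
\begin{lem}\label{convex}
Let $v\in L^2_\loc(I;V)$ and $z\in L^2_\loc(I;H)$ on an interval $I$, and put $E=\int zv$. Suppose that, in the sense of distributions,
\begin{align*}
z_t+Av=0,\qquad \int z=0,\qquad \dot E\leq-2\|\nabla v\|^2.
\end{align*}
Then $h=\|z\|_*^2$ is either identically zero, or positive on $I$ with $\log h$ convex. If $\log h+2\mu t$ is constant, then $z_t=-\mu z$.
\end{lem}
\begin{proof}
We have $\dot h=2(z_t,z)_*=-2\langle Av,Gz\rangle=-2E$. Hence $\ddot h$ is a measure, and $\ddot h\geq4\|\nabla v\|^2=4\|z_t\|_*^2$. On an open interval where $h>0$,
\begin{align}\label{CS}
(\log h)''\geq\frac{4}{h^2}\left(\|z_t\|_*^2\|z\|_*^2-(z_t,z)_*^2\right)\geq0.
\end{align}
A convex function lies above an affine one, so $h$ cannot tend to zero at a finite endpoint of such an interval. This proves the alternative. If $\log h$ is affine, \eqref{CS} forces $z_t$ to be a multiple of $z$ at almost every time, and the factor is $\dot h/(2h)=-\mu$.
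\end{proof}

\subsection{Compactness and Rigidity}
An \emph{invisible sequence} consists of compact intervals $I_j$ whose endpoints tend to $-\infty$ and $+\infty$, functions $\chi_j$, and pairs $(v_j,\vartheta_j)\in\X(I_j)\times\Theta$, where $\X$ and $P$ are formed with $\chi_j$. In the notation \eqref{notation}, we require that $N_j$ be bounded on bounded intervals, uniformly in $j$, and that $f_j\to0$ in $L^2_\loc(\R;V')$.

\begin{lem}\label{compact}
Every invisible sequence has a subsequence along which $\vartheta_j\to\vartheta$ and $v_{j,i}\to v_i$ in $L^2_\loc(\R;H)$ for $i\in\{l,s\}$. The limits lie in $L^2_\loc(\R;V)$ and satisfy $v_lv_s=0$. With $v=v_l+v_s$ and $z=c_lv_l+c_sv_s$, we have
\begin{align}
z_t+Av&=\vartheta,\label{limiteq}\\
\frac{c_i}{2}\frac{d}{dt}\int v_i^2\eta+\int\nabla v_i\cdot\nabla(v_i\eta)&\leq\langle\vartheta,v_i\eta\rangle\label{limitineq}
\end{align}
in the sense of distributions, for all $0\leq\eta\in C^1(\overline\Omega)$.
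\end{lem}
\begin{proof}
We work on a bounded time interval and then take a diagonal subsequence. By \eqref{gronwall}, $v_{j,i}$ is bounded in $L^\infty(H)\cap L^2(V)$. Thus $z_j$ is bounded in $L^2(V)$ and $\partial_tz_j$ in $L^2(V')$. Also $v_{j,i}^2$ is bounded in $L^2(W^{1,1})$, and by \eqref{local} its time derivative is bounded in $L^1(H^m(\Omega)')$ for $m>n/2+1$. By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Simon}, along a subsequence $z_j$ converges in $L^2$ and $v_{j,i}^2$ converges in $L^1$, and both converge almost everywhere.

Since $v_{j,i}=\mathrm{sign}(z_j)|v_{j,i}|$ and $c_i|v_{j,i}|\leq|z_j|$, the functions $v_{j,i}$ converge almost everywhere and in $L^2$. They also converge weakly in $L^2(V)$. Now multiply \eqref{local} by a nonnegative test function of time and pass to the limit. The term containing $\eta|\nabla v_{j,i}|^2$ is lower semicontinuous, and all other terms converge. This gives \eqref{limitineq}. The remaining claims are immediate.
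\end{proof}

We call $(v_l,v_s,\vartheta)$ a \emph{limit error}, and we define $E$ and $N$ for it by \eqref{notation}. Summing \eqref{limitineq} with $\eta=1$ gives
\begin{align}\label{limitglobal}
\tfrac12\dot E+\|\nabla v\|^2\leq\langle\vartheta,v\rangle.
\end{align}

\begin{lem}\label{rigid}
Suppose that a nonzero limit error satisfies $z=e^{-\mu t}Z(x)$, with $\mu\geq0$ and $\mu\vartheta=0$. Then there is a set $D$ with a hidden mode satisfying \eqref{mode} for this pair $(\mu,\vartheta)$, and $\chi_j\to\one_D$ in $L^1(\Omega\times(-R,R))$ for every $R$.
\end{lem}
\begin{proof}
We have $Z\neq0$, since otherwise $v=0$ and then $\vartheta=0$ by \eqref{limiteq}. Fix $\eta\geq0$ and put $a_i(t)=\int v_i^2\eta$. By \eqref{limitineq}, each $\dot a_i$ is bounded above by a locally integrable function. The sum $c_l^2a_l+c_s^2a_s=e^{-2\mu t}\int Z^2\eta$ is smooth, so each $\dot a_i$ is also bounded below by such a function. Hence $a_l$ and $a_s$ have continuous representatives.

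By \eqref{limiteq}, $A(e^{\mu t}v)=\mu Z+\vartheta$ for almost every $t$. Therefore $e^{\mu t}v=\phi(x)+\kappa(t)$ with $\phi\in V$. Choose $\eta\geq0$ with $\int Z\eta\neq0$. The identity
\begin{align*}
\int(\phi+\kappa(t))Z\eta=e^{2\mu t}\left(c_la_l(t)+c_sa_s(t)\right)
\end{align*}
shows that $\kappa$ is continuous. For almost every $(x,t)$, the value $\phi(x)+\kappa(t)$ is $Z(x)/c_l$ or $Z(x)/c_s$. Fixing a suitable $x$, we see that $\kappa$ takes at most two values. So $\kappa$ is constant, and we absorb it into $\phi$.

Now $\phi\not\equiv0$ and $|\Delta\phi|=\mu|Z|\leq C|\phi|$ in $\Omega$. Such a function is $C^1$ in $\Omega$, and its zero set has measure zero by unique continuation \cite{Aronszajn,FG}. Let $O$ be a component of $\{\phi\neq0\}$. For almost every $t$, the function $e^{\mu t}v_l/\phi$ belongs to $H^1_\loc(O)$ and takes only the values $0$ and $1$. It is therefore constant on $O$. By the continuity of $a_l$ for $\eta$ supported in $O$, this constant does not depend on $t$. Let $D$ be the union of the components on which it equals $1$. Then
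\begin{align*}
v_l=e^{-\mu t}\one_D\phi,\qquad v_s=e^{-\mu t}(1-\one_D)\phi,\qquad Z=c(\one_D)\phi,
\end{align*}
and \eqref{mode} holds. Finally, $(1-\chi_j)v_{j,l}=\chi_jv_{j,s}=0$ gives
\begin{align*}
e^{-\mu t}|\phi|\,|\chi_j-\one_D|=(1-\chi_j)|v_l|+\chi_j|v_s|\leq|v_l-v_{j,l}|+|v_s-v_{j,s}|.
\end{align*}
As $\phi\neq0$ almost everywhere, $\chi_j\to\one_D$ in measure on bounded sets, and hence in $L^1$.
\end{proof}

\begin{lem}\label{liouville}
Suppose that a nonzero limit error satisfies $N(t)\leq e^{-\mu t}$ for almost every $t\in\R$, where $\mu\in\R$. Then $\mu\geq0$. Moreover, after passing to a subsequence and translating each term in time, we obtain an invisible sequence whose limit satisfies the hypotheses of Lemma \ref{rigid} with this $\mu$.
\end{lem}
\begin{proof}
Suppose first that $\mu\neq0$. The bound tends to zero in one time direction. Hence $\vartheta=0$, and the conserved quantity $\int z$ is zero. Lemma \ref{convex} applies by \eqref{limitglobal}. The function $\log h+2\mu t$ is convex and bounded above on $\R$, so it is constant. Thus $z=e^{-\mu t}Z$, and $\mu>0$ because $\dot h=-2E\leq0$. No translation is needed.

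Suppose now that $\mu=0$. Since $\int z$ is bounded and has derivative $\langle\vartheta,1\rangle$, we have $\langle\vartheta,1\rangle=0$. By \eqref{limiteq} and \eqref{limitglobal},
\begin{align*}
\frac{d}{dt}\left(\tfrac12E-\int z\,G\vartheta\right)\leq-\|\nabla(v-G\vartheta)\|^2=-\|z_t\|_*^2.
\end{align*}
The quantity in parentheses is bounded, so $z_t\in L^2(\R;V')$. Choose increasing indices $j_k$ such that $[-3k,-k]\subset I_{j_k}$ and, with norms taken over $[-3k,-k]$,
\begin{align*}
\sum_i\|v_{j_k,i}-v_i\|_{L^2(H)}+|\vartheta_{j_k}-\vartheta|+\|f_{j_k}\|_{L^2(V')}\leq1/k.
\end{align*}
Translate the $k$-th term so that $-2k$ becomes the origin. The integrals of $N_{j_k}^2$ over unit subintervals are uniformly bounded, so \eqref{gronwall} shows that the translates form an invisible sequence. Its limit has $z$ independent of time, because $z_t(\cdot-2k)\to0$ in $L^2_\loc(\R;V')$. This limit is clearly nonzero if $\vartheta\neq0$. If $\vartheta=0$, the original $E$ is nonincreasing and not identically zero. It is then bounded away from zero near $-\infty$, and the new limit is again nonzero.
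\end{proof}

\section{Stability Analysis}\label{stability}
\subsection{A Weighted Observability Inequality}
\begin{prop}\label{key}
Let $0<\lambda<\Lambda^*$. There is a constant $C$ such that, for all $0\leq a<b$ and all $(v,\vartheta)\in\X([a,b])\times\Theta$,
\begin{align}\label{keyineq}
e^{2\lambda b}N(b)^2\leq C\left(e^{2\lambda a}N(a)^2+\int_a^be^{2\lambda t}\|Pv-\vartheta\|_{V'}^2\,dt\right).
\end{align}
For each $\lambda>0$, one constant serves all $\chi$ that satisfy \eqref{PE} with given $\tau_*,\delta_*$.
\end{prop}
\begin{proof}
Suppose that no such constant exists, and take a sequence of counterexamples. For the first claim they share the same $\chi$, and for the second $\chi$ may vary with $j$. After translating $b_j$ to $0$ and normalizing, we have
\begin{align*}
N_j(0)=1,\qquad \varepsilon_j^2:=e^{2\lambda a_j}N_j(a_j)^2+\int_{a_j}^0e^{2\lambda t}\|f_j\|_{V'}^2\,dt\to0.
\end{align*}

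We bend the weight slowly, so that the weighted error peaks far from both endpoints. Put $M=\omega+1$ and choose $R_j\to\infty$ with $\varepsilon_je^{2(\lambda+M)R_j}\to0$. Define $\psi_j\in C^1(\R)$ by $\psi_j(0)=0$ and
\begin{align*}
\psi_j'=\lambda\ \text{ on }(-\infty,-2R_j],\qquad \psi_j'=-M\ \text{ on }[-R_j,\infty),
\end{align*}
with $\psi_j'$ affine in between. Then $\psi_j(t)\leq\lambda t+2(\lambda+M)R_j$ for $t\leq0$.

Let $t_j$ maximize $e^{\psi_j}N_j$ on $[a_j,0]$. The maximum is at least $1$. Divide $(v_j,\vartheta_j)$ by $N_j(t_j)$, translate $t_j$ to the origin, and put $\Psi_j(t)=\psi_j(t_j+t)-\psi_j(t_j)$. Keeping the same names on the new interval $[a_j',b_j']=[a_j-t_j,-t_j]$, we have
\begin{align}\label{normalized}
N_j(0)=1,\qquad N_j\leq e^{-\Psi_j},\qquad e^{2\Psi_j(a_j')}N_j(a_j')^2+\int_{a_j'}^{b_j'}e^{2\Psi_j}\|f_j\|_{V'}^2\,dt\to0.
\end{align}
Along a subsequence, $\psi_j'(t_j)\to\mu\in[-M,\lambda]$. Since $\psi_j''\to0$ uniformly, $\Psi_j(t)\to\mu t$ locally uniformly. By \eqref{gronwall},
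\begin{align}\label{back}
1\leq e^{2\omega|t|}\left(N_j(t)^2+2\int_t^0\|f_j\|_{V'}^2\,d\tau\right),\qquad a_j'\leq t\leq0.
\end{align}

If $a_j'$ had a bounded subsequence, \eqref{back} at $t=a_j'$ would contradict \eqref{normalized}. So $a_j'\to-\infty$. Taking $t=-1$ in \eqref{back} gives $1\leq e^{2\omega+2\mu}$, so that $\mu\geq-\omega>-M$. Hence $t_j<-R_j$ for large $j$, and $b_j'\to\infty$.

We have thus obtained an invisible sequence. Its limit satisfies $N\leq e^{-\mu t}$ by \eqref{normalized}, and it is nonzero by \eqref{back} integrated over $(-1,0)$. Lemmas \ref{liouville} and \ref{rigid} give a set $D$ with $\Lambda(D)\leq\mu\leq\lambda$, and time translates of the liquid fractions that converge to $\one_D$. In the original time variable the centers of these translates tend to infinity, because their intervals lie in $[0,\infty)$. For a fixed $\chi$, this contradicts $\lambda<\Lambda^*$. For varying $\chi$, it contradicts \eqref{PE}.
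\end{proof}

\subsection{Convergence of the Observer}
Let $(w,\hat\theta(t))$ minimize $J_t$, and put $v=u-w$ and $\vartheta=\theta-\hat\theta(t)$. The orthogonality property of least squares gives
\begin{align*}
\|v(0)\|^2+|\vartheta|^2+\int_0^te^{2\lambda\tau}\|Pv-\vartheta\|_{V'}^2\,d\tau=J_t(u,\theta)-J_t(w,\hat\theta(t))\leq J_t(u,\theta).
\end{align*}
By \eqref{linear},
\begin{align*}
J_t(u,\theta)=\|u(0)-\hat u_0\|^2+|\theta-\hat\theta_0|^2+\int_0^te^{2\lambda\tau}\|d\|_{V'}^2\,d\tau.
\end{align*}
Applying \eqref{keyineq} on $[0,t]$ yields \eqref{iss}. This proves Theorem \ref{thm:observer}.

For Corollary \ref{cor:one}, repeat the proof of Proposition \ref{key} on the closed subspace $\{v_s=0\}$, which contains $u$. The limit in Lemma \ref{rigid} then has $(1-\one_D)\phi=0$. So $D$ has full measure, which contradicts the lower bound on the solid volume. Thus \eqref{keyineq} holds on this subspace for every $\lambda>0$, and \eqref{iss} follows as above.

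\begin{remark}
The observer can be run with finite memory. Restart it every $\tau_w$ units of time, using the current estimates as initial guesses. The constant in \eqref{keyineq} does not depend on $a$, so \eqref{iss} holds on every window with the same $C$. For $d=0$, the error then decays at the rate $\lambda-(\log C)/(2\tau_w)$ whenever this number is positive.
\end{remark}

\subsection{Analysis of Indistinguishable Solutions}
To prove Theorem \ref{thm:sharp}(i), take a hidden mode $\phi$ of $D$ with exponent $\mu<\lambda$ and flux $\vartheta$. By elliptic regularity, $\phi$ is bounded on $\Omega$ and $C^1$ in the interior. It vanishes on the smooth compact hypersurface $\{u_*=0\}$, because $\one_D\phi\in V$. Hence $|\phi|\leq C|u_*|$. For small $|\varepsilon|$, the function
\begin{align*}
u=u_*+\varepsilon e^{-\mu t}\phi
\end{align*}
has the sign of $u_*$ for all $t\geq0$. It is a weak solution with $\chi=\one_D$, $q_c=Au_*$, $\theta=\varepsilon\vartheta$ and $d=0$. An estimator returns the same output for all these solutions. Its error cannot be $O(e^{-\lambda t})$ for two different values of $\varepsilon$.

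For (ii), let $v$ be the difference of the two temperatures. Then $Pv=0$, the integral $\int z$ is constant, and $\dot E=-2\|\nabla v\|^2$.

If $\int z\neq0$, then $E$ is bounded above and away from zero, and $z_t\in L^2(0,\infty;V')$. The translates $v(t_j+\cdot)$ form an invisible sequence whose limit is nonzero and has $z$ independent of time. Lemma \ref{rigid} applies with $\mu=0$.

If $\int z=0$, then $h>0$ and $E/h=-\frac12(\log h)'$ is nonincreasing, by Lemma \ref{convex}. Since $h\leq CE$, this quotient has a limit $\mu>0$. Hence $h(t_j+t)/h(t_j)\to e^{-2\mu t}$ locally uniformly. The functions $v(t_j+\cdot)/\sqrt{h(t_j)}$ form an invisible sequence whose limit has $\|z\|_*^2=e^{-2\mu t}$. Lemmas \ref{convex} and \ref{rigid} complete the proof of Theorem \ref{thm:sharp}.

\section{Step Response of the Interface}\label{step}
We compare the actual interface with the one that would have occurred without the step. An invisible error must stay invisible in both experiments, and we show that this forces it to vanish.

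Let $\Sigma=\Gamma(t_0)$ and let $\nu$ be its unit normal into the liquid. Near $\Sigma$ we use the coordinates $x=y+r\nu(y)$ with $y\in\Sigma$. For $t$ near $t_0$, the interface is a graph $r=S(y,t)$, with the liquid on the side $r>S$.

\subsection{Continuation without the Step}
Analytic solutions of the two-phase problem were constructed in \cite{PSS} for graphs over a hyperplane. We need analyticity in time in our geometry, and we deduce it from the following result \cite[Sections 8.1 and 8.3]{Lunardi}.

Let $\mathbb X_1$ be a Banach space densely embedded in a Banach space $\mathbb X_0$. Let $F$ be a real analytic map from a neighborhood of $0$ in $\mathbb X_1$ to $\mathbb X_0$, such that $F'(0)$, with domain $\mathbb X_1$, generates an analytic semigroup on $\mathbb X_0$. Then $\dot\varphi=F(\varphi)$ is solvable on a common time interval for all small initial values in $\mathbb X_1$. The solution is analytic for positive times with values in $\mathbb X_1$, and any solution that is $C^1$ with values in $\mathbb X_1$ agrees with it.

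\begin{lem}\label{analytic}
Let $\partial\Omega$ be smooth, and let $u$ be regular on $[t_1,t_0]$ with a time-independent smooth boundary flux. Then $u$ extends past $t_0$ as a regular solution with the same flux. The height $S(y,t)$ of its interface is real analytic in $t$ on an interval around $t_0$ that does not depend on $y$.
\end{lem}
\begin{proof}
Let $U=u(\cdot,t_0)$, with phases $\Omega_l$ and $\Omega_s$. By linear parabolic regularity, $u$ is smooth up to $\partial\Omega$ for $t_1<t\leq t_0$. Choose a cutoff $0\leq\zeta\leq1$ that equals $1$ near $\Sigma$ and is supported in a tubular neighborhood where $\partial_rU>0$. Put
\begin{align*}
\xi=\zeta\nabla r,\qquad \beta=1-\zeta,\qquad m=\xi\cdot\nabla U+\beta.
\end{align*}
The function $m$ is smooth and positive on each closed phase. Denote its traces on $\Sigma$ by $m_l,m_s$. We introduce a new unknown $\varphi$ by the hodograph-type relation
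\begin{align}\label{hodograph}
u(\Phi(x,t),t)=U(x)-\beta(x)\varphi(x,t),\qquad \Phi(x,t)=x+\varphi(x,t)\xi(x).
\end{align}
Since $m>0$, the implicit function theorem in each phase determines $\varphi$ for $t\leq t_0$ close to $t_0$. It is smooth on each closed phase, it equals $S$ on $\Sigma$ from both sides, and it has zero normal derivative on $\partial\Omega$. Also $\varphi(\cdot,t_0)=0$. Differentiating \eqref{hodograph} in time turns the Stefan problem into
\begin{align}\label{transformed}
\varphi_t=-\frac{\Delta u}{c_i(\xi\cdot\nabla u+\beta)}\ \text{ in }\Omega_i,\qquad
S_t=\frac{(|\nabla u_s|-|\nabla u_l|)\,|\nabla u_l|}{\gamma\,\nu\cdot\nabla u_l}\ \text{ on }\Sigma.
\end{align}
Here the derivatives of $u$ are evaluated at $\Phi$. They are expressed through $\varphi$ by applying the operator $(D\Phi)^{-T}\nabla$ to $U-\beta\varphi$.

Fix $p>\max\{n,2\}$ and let $\mathbb X_0=L^p(\Omega)\times W^{1-1/p,p}(\Sigma)$. Let $\mathbb X_1$ consist of the pairs $(\varphi,\varphi|_\Sigma)$ such that $\varphi$ is continuous, belongs to $W^{2,p}$ in each phase, and has zero normal derivative on $\partial\Omega$. It is dense in $\mathbb X_0$. The right sides of \eqref{transformed} are analytic in $(\varphi,\nabla\varphi)$, and second derivatives enter only the first one, affinely. Since $W^{1,p}(\Omega_i)$ and $W^{1-1/p,p}(\Sigma)$ are Banach algebras, they define an analytic map $F$ from a neighborhood of $0$ in $\mathbb X_1$ to $\mathbb X_0$.

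At $\varphi=0$, the linearizations of $\nabla u$ and $\Delta u$ are $-m\nabla\varphi$ and $-m\Delta\varphi$, up to lower order terms. Hence, up to a compact operator from $\mathbb X_1$ to $\mathbb X_0$,
\begin{align*}
F'(0)(\varphi,S)=(c^{-1}\Delta\varphi,\ B\varphi),\qquad B\varphi=\gamma^{-1}(m_l\partial_r\varphi_l-m_s\partial_r\varphi_s)|_\Sigma,
\end{align*}
where $\varphi_i=\varphi|_{\Omega_i}$ and $\Delta$ acts in each phase separately.

Write $\varphi=\psi+\mathcal HS$, where $\mathcal HS$ is the harmonic extension of $S$ to both phases with zero flux on $\partial\Omega$. In the variables $(\psi,S)$ the domain becomes a product, and the operator becomes
\begin{align}\label{triangular}
(\psi,S)\mapsto\left(c^{-1}\Delta\psi,\ B\psi-\mathcal NS\right)-\left(\mathcal H(B\psi-\mathcal NS),\ 0\right).
\end{align}
Here $\psi=0$ on $\Sigma$, and $\mathcal N=\gamma^{-1}(m_l\mathcal N_l+m_s\mathcal N_s)$, where $\mathcal N_i$ is the Dirichlet-to-Neumann map of $\Omega_i$.

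The operator $\mathcal N$ is a first order pseudodifferential operator with positive principal symbol, or a matrix if $n=1$. So $-\mathcal N$ generates an analytic semigroup on $W^{1-1/p,p}(\Sigma)$ \cite{ES}. The first term of \eqref{triangular} is triangular, its diagonal entries generate analytic semigroups, and $B$ is bounded on the domain of the first entry. It therefore generates an analytic semigroup. The second term is compact, because $\mathcal H$ maps $W^{1-1/p,p}(\Sigma)$ into $W^{1,p}(\Omega)$. Thus $F'(0)$ generates an analytic semigroup.

Apply the quoted result, starting slightly before $t_0$. It extends $\varphi$ past $t_0$, analytically in time. Through \eqref{hodograph}, the extension defines a solution of the Stefan problem that is $C^1$ up to the interface from each side, with nonzero gradients. Such solutions are $C^\infty$ up to the interface \cite{Koch}, so the extension is regular.
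\end{proof}

\subsection{Comparison of the Two Interfaces}
We now prove Theorem \ref{thm:step}. Exchanging the roles of the phases if necessary, we assume $g\geq0$. Let $\bar u_k$ be the continuation of $u_k$ past $t_0$ with the flux $q_k$, given by Lemma \ref{analytic}. The interfaces of $\bar u_1$ and $\bar u_2$ agree before $t_0$. By analyticity they agree on an interval $|t-t_0|\leq\tau_0$. Call their common height $\bar S$, and let $\bar c$ be the corresponding coefficient.

The comparison principle gives $u_1\geq\bar u_1$. Hence the smooth function $\sigma=\bar S-S$ is nonnegative, and it vanishes for $t\leq t_0$. For $0<\tau<\tau_0/2$, put
\begin{align*}
\varepsilon=\varepsilon(\tau)=\max\{\sigma(y,t):\ y\in\Sigma,\ t_0\leq t\leq t_0+\tau\}.
\end{align*}
Then $\varepsilon\to0$ as $\tau\to0$. All constants below are independent of $\tau$.

\subsubsection{The interface responds at once}
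We claim that $\varepsilon(\tau)>0$. Otherwise, up to time $t_0+\tau$, the function $w=u_1-\bar u_1\geq0$ solves the heat equation in each phase and vanishes on $\Gamma$. Its gradient is continuous across $\Gamma$, because the two interface speeds agree. Since $w\geq0$ on both sides, $\nabla w=0$ on $\Gamma$.

On the other hand, $w$ has boundary flux $g\not\equiv0$ after $t_0$, so it is nonzero in some component of a phase. Every such component borders $\Gamma$, because $\Omega$ is connected. The strong maximum principle and Hopf's lemma give $\nabla w\neq0$ there, a contradiction.

\subsubsection{The error responds only to higher order}
Let $v=u_1-u_2$ and $\bar v=\bar u_1-\bar u_2$. They agree for $t\leq t_0$, and
\begin{align*}
\partial_t(cv)+Av=q_1-q_2=\partial_t(\bar c\bar v)+A\bar v.
\end{align*}
In particular $cv-\bar c\bar v$ has mean zero. Testing the difference of these equations with $G(cv-\bar c\bar v)$ gives
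\begin{align}\label{monotone}
\int_{t_0}^{t_0+\tau}\!\!\int(cv-\bar c\bar v)(v-\bar v)\,dx\,dt\leq0.
\end{align}
Outside the layer $\{S<r<\bar S\}$ we have $c=\bar c$, and the integrand is $c(v-\bar v)^2$. The layer has volume at most $C\varepsilon$. Inside it $|v|+|\bar v|\leq C\varepsilon$, because $v$ vanishes on one of its faces and $\bar v$ on the other. Therefore \eqref{monotone} yields $\|v-\bar v\|_{L^2(Q_\tau)}\leq C\varepsilon^{3/2}$, where
\begin{align*}
Q_\tau=\{0<r-\bar S<r_0,\ \ t_0+\tau-\tau_0<t<t_0+\tau\}
\end{align*}
and $r_0>0$ is small and fixed.

The set $Q_\tau$ is liquid in both experiments, so all derivatives of $v-\bar v$ are bounded on it. In the coordinates $(y,r-\bar S,t)$ its shape does not depend on $\tau$. Interpolating between $L^2$ and $C^k$ for large $k$, we obtain $|v-\bar v|\leq C\varepsilon^{4/3}$ on $\overline{Q_\tau}$. On $r=\bar S$ we have $\bar v=0$ and $v=\sigma K$, where
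\begin{align*}
K(y,t)=\int_0^1\partial_rv_l\big(y,\,S(y,t)+\kappa\sigma(y,t),\,t\big)\,d\kappa
\end{align*}
is smooth and independent of $\tau$. Thus
\begin{align}\label{product}
|\sigma K|\leq C\varepsilon^{4/3}\quad\text{on }\Sigma\times[t_0+\tau-\tau_0,\,t_0+\tau].
\end{align}

\subsubsection{The flux of the error vanishes to infinite order}
Let $(y_\tau,t_\tau)$ be a point where the maximum $\varepsilon$ is attained. Along a sequence $\tau\to0$, these points converge to some $(y_0,t_0)$.

Fix an integer $k\geq0$ and let $\delta=1/(3k+3)$. All derivatives of $\sigma$ are bounded, so interpolation gives $|\nabla_{y,t}\sigma|\leq C_k\varepsilon^{1-\delta}$ on the set in \eqref{product}. Hence $\sigma\geq\varepsilon/2$ on the half-ball with center $(y_\tau,t_\tau)$, radius $\ell=\varepsilon^\delta/(2C_k)$ and $t\leq t_\tau$. On this half-ball, \eqref{product} gives
\begin{align*}
|K|\leq2C\varepsilon^{1/3}=C_k'\ell^{k+1}.
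\end{align*}
The Taylor polynomial of $K$ of degree $k$ at the center is then also $O(\ell^{k+1})$ on the half-ball. By scaling and the equivalence of norms on polynomials, all its coefficients are $O(\ell)$. Letting $\tau\to0$, and then taking $k$ arbitrary, we find that all derivatives of $K$ vanish at $(y_0,t_0)$.

For $t\leq t_0$, the function $K$ is the value of $\partial_rv_l$ on $\Gamma$. Moreover $v=0$ on $\Gamma$, and $\nabla v$ is continuous across $\Gamma$. So the Cauchy data of both $v_l$ and $v_s$ vanish to infinite order at $(y_0,t_0)$. The heat equation determines all derivatives from these data. Hence $v_l$ and $v_s$ vanish to infinite order at that point.

\subsubsection{Unique continuation}
We use the following theorem \cite{EF}. Let $w$ satisfy $|w_t-\mathrm{div}(a\nabla w)|\leq C(|w|+|\nabla w|)$ in a backward neighborhood of $(x_0,t_0)$, where the matrix $a$ is symmetric, uniformly elliptic and Lipschitz in $(x,t)$. If $w$ vanishes to infinite order in space and time at $(x_0,t_0)$, then $w(\cdot,t_0)=0$ near $x_0$.

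In normal coordinates for $\Gamma(t)$, the Laplacian has no mixed normal-tangential second derivatives. The odd reflection of $v_i$ across $\Gamma(t)$ therefore satisfies such an inequality with Lipschitz $a$. It follows that $v(\cdot,t_0)=0$ near $y_0$, on both sides of $\Sigma$.

The interior of the zero set of $v(\cdot,t_0)$ is thus nonempty. We check that it is closed in $\Omega$. At a limit point off $\Sigma$, this follows from analyticity in $x$. At a limit point on $\Sigma$, all spatial derivatives of $v$ vanish from at least one side. By the heat equation, so do all space-time derivatives. The Cauchy data then vanish to infinite order, and the preceding argument applies again. Since $\Omega$ is connected, $v(\cdot,t_0)=0$.

The normal derivative of $v(\cdot,t_0)$ on $\partial\Omega$ is $q_1-q_2$, so $q_1=q_2$. Now $Pv=0$ and $\int cv=0$ on $[t_1,t_2]$. Lemma \ref{convex} and \eqref{global} give $v=0$ on the whole interval. This proves Theorem \ref{thm:step}.

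\section{Explicit Examples}\label{examples}
\subsection{Resonant Setpoints}
Consider the slab $\Omega=(0,L)$ of \cite{KK20two}, with liquid in $(0,s(t))$. Suppose that $s(t)$ converges to a setpoint $s_r\in(0,L)$, so that $\Lambda^*=\Lambda((0,s_r))$.

Let $\Theta=\{0\}$. A hidden mode vanishes at $s_r$ with nonzero slope. It is a multiple of $\cos(x\sqrt{\mu/\alpha_l})$ on the left and of $\cos((L-x)\sqrt{\mu/\alpha_s})$ on the right. Both cosines must vanish at $s_r$, and then the slopes can be matched. Therefore
\begin{align}\label{resonance}
\Lambda^*=\begin{cases}
\dfrac{\alpha_l\pi^2j^2}{4s_r^2}&\text{if }\ \dfrac{s_r}{L-s_r}\sqrt{\dfrac{\alpha_s}{\alpha_l}}=\dfrac{j}{k}\ \text{ with $j,k$ odd coprime positive integers},\\[3mm]
+\infty&\text{otherwise}.
\end{cases}
\end{align}
Every rate is achieved for all but countably many setpoints. The exceptional setpoints are dense. By Theorem \ref{thm:sharp}(i), the bound \eqref{resonance} cannot be exceeded at the equilibria $u_*=b(s_r-x)$, $b>0$.

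Now let the steady fluxes at both ends be unknown. Then $\phi=s_r-x$ is a hidden mode with exponent $0$ for every $s_r$. The solutions built in the proof of Theorem \ref{thm:sharp}(i) show that at these equilibria no estimator converges at all. Yet under any persistent motion, however small, Theorem \ref{thm:observer} recovers the temperature and both fluxes at any rate.

\subsection{Motion for a Finite Time Is Not Enough}
Let $\Omega=(0,\pi)$, $c_l=c_s=1$ and $0\leq t\leq1$. The function $v=e^{-t}\cos x+1/4$ solves the heat equation with insulated ends. It changes sign along the strictly increasing curve $s(t)=\arccos(-e^t/4)$. Since $s$ is analytic, the classical series \cite{Hill}
\begin{align*}
W(x,t)=\gamma\sum_{j\geq1}\frac{1}{(2j)!}\,\partial_t^j(x-s(t))^{2j}
\end{align*}
converges for all $x$. It solves the heat equation, with $W=0$ and $W_x=-\gamma\dot s$ on $x=s(t)$. For every large $\kappa$, the function $u=\kappa v+W\one_{\{x<s(t)\}}$ has the sign of $v$ and solves the Stefan problem. Neither its interface nor its boundary fluxes depend on $\kappa$. So motion of the interface on a bounded interval cannot replace the step in Theorem \ref{thm:step}.

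\section{Conclusions and Future Works}\label{conclusion}
We have shown that the interface can serve as the only sensor for the two-phase Stefan problem in any dimension. For weak solutions, the observer converges at every rate below $\Lambda^*$. This threshold is infinite under persistent motion and is optimal at nondegenerate equilibria. For regular solutions, one known step of one sign determines the temperature and the steady boundary flux in arbitrarily short time.

Several questions remain open. The constant in \eqref{iss} comes from a compactness argument, and its growth in $\lambda$ is unknown. Disturbances in the heat balance are covered, but errors in the measured interface are not. Theorem \ref{thm:step} gives uniqueness without a stability estimate. Finally, a temperature-dependent heat capacity, as in saline sea ice, destroys the exact convexity of Lemma \ref{convex} and would require a different argument.

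\end{document}
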